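# A Sharp Horizon for Kernel Behavior in Fine-Tuning with Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained language models are usually fine-tuned with Adam for many steps. Malladi et al. (2023) proved that fine-tuning exhibits kernel behavior when the output derivative $\chi$ on the downstream task vanishes with width. Their theorem covers a bounded number of steps and replaces Adam by sign descent. We determine how long kernel behavior lasts for Adam itself, at finite width, with momentum and mini-batches. If the kernel is nondegenerate and the network's vectors stay delocalized, then in $t$ steps the features move by at most order $\chi(\sqrt t+t\sqrt{1-\beta_2})$. This holds for every order of the examples within epochs, even at learning rates too large for training to converge. A tanh network attains the bound for all $\beta_1\le\beta_2<1$, so the worst-case horizon is $\min\{\chi^{-2},\chi^{-1}(1-\beta_2)^{-1/2}\}$ steps. Delocalization is automatic with one hidden layer or at fixed width. Without it, and for architectures that include Transformers, we prove kernel behavior for $o(1/\chi)$ steps, and for all time when the kernel is nondegenerate and the learning rate and $1-\beta_2$ are small.

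## 1 Introduction

A pre-trained language model is typically adapted to a new task by running Adam (Kingma & Ba, 2015) on a small dataset for many epochs. With a good prompt, this process often looks linear: the gradient features hardly change, and the model follows its first-order expansion. For how many steps can this last? Does it survive Adam's memory of past gradients? Does it need a learning rate small enough for the loss to decrease?

Malladi et al. (2023, Theorems 5.5 and C.5) found a mechanism for this *kernel behavior*. Let $\chi$ be the largest derivative of the downstream loss with respect to the output of the pre-trained model. If $\chi\to0$ as the width grows, then each update is small and the features stay fixed. Their theorem concerns a fixed step $t$ in the infinite-width limit. It treats SGD and a smoothed SignGD with batch size one, where SignGD stands in for the first steps of Adam. They leave longer Adam training open.

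Adding up the lengths of the updates extends this reasoning to $o(1/\chi)$ steps. It cannot go further, because Adam with a constant learning rate need not converge and can keep taking steps of length $\chi$. A longer horizon must come from cancellation between steps. We show that the cancellation is governed by

$$\Gamma_t=\sqrt t+t\sqrt{1-\beta_2}.\tag{1}$$

We make three contributions.

1. **We prove kernel behavior for Adam as long as $\chi\Gamma_t$ is small.** The bound is deterministic and holds at finite width. It allows momentum, bias correction, mini-batches and unstable learning rates. It assumes a nondegenerate kernel and a delocalization condition, which we verify in several cases (Section 5).
2. **We show that this horizon is optimal.** For every $\beta_1\le\beta_2<1$, the features of a one-hidden-layer network can move by order $\min\{1,\chi\Gamma_t\}$ in $t$ steps (Section 5).
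3. **We extend the original theorem without assuming delocalization.** Kernel behavior lasts for $o(1/\chi)$ steps in general, and forever in a stable regime (Section 4).

## 2 Related Work

**Duration of the kernel regime.** Jacot et al. (2018) introduced the neural tangent kernel (NTK). Chizat et al. (2019) showed that gradient flow is lazy when the initial residual is small relative to the scale of the model, and that this persists for all time if the kernel is well conditioned. Boix-Adserà & Littwin (2023) found the sharp time dependence of the linearization error for gradient flow with the square loss. Their displacement bound corresponds to the term $\sqrt t$ in (1). It uses monotonicity of the loss, which fails for Adam.

**Theory of fine-tuning.** Afzal et al. (2025) prove linearization under an explicit penalty toward the pre-trained weights. Sun & Raskutti (2026) treat gradient descent on attention networks whose pre-training stays close to the random initialization. Neither theory covers Adam. Like Malladi et al., we allow pre-training to learn features.

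**Adaptive methods on wide networks.** Yang & Littwin (2023) compute the infinite-width limit of Adam at each fixed step. Nonnenmacher et al. (2020) prove linearization under a constraint on the preconditioner. Convergence is known for adaptive methods on two-layer networks (Wu et al., 2019; Gao, 2026), and for shuffled Adam with large $\beta_2$ and decaying steps (Zhang et al., 2022). Our all-time result is in this tradition, whereas our main result concerns runs that need not converge. The a priori bounds of Dereich et al. (2026) are for strongly convex problems, which have no flat directions to drift along.

**Long-run dynamics of Adam.** Adaptive methods leave the span of the gradients (Wilson et al., 2017), train at the edge of stability (Cohen et al., 2022), and produce loss spikes (Bai et al., 2025). Li et al. (2025) and Zhang et al. (2026) describe Adam near a manifold of minimizers on the time scale $\eta^{-2}$, for a fixed loss under random gradient noise. Our bounds hold along every path and uniformly in $\beta_2$. Our lower bound uses a designed sequence of examples, an idea found in Reddi et al. (2018) and Shumailov et al. (2021). To our knowledge, neither direction of the law (1) was known.

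## 3 Preliminaries

### 3.1 Pre-Trained Networks and Fine-Tuning

A network of width $n$ has parameter matrices $W\in\mathbb R^{n\times n}$ and parameter vectors in $\mathbb R^n$. The vectors are the columns of the input weights, the biases, and $n$ times the readout. Fix a finite set of training and test inputs. For each input $\xi$, a finite program that does not depend on $n$ computes the scalar $f(\xi;\theta)$ from these operations:

- $Wx$ and $W^\top x$;
- $\phi(x)$ coordinate-wise, where $\phi$ is $C^2$ with $\phi',\phi''$ bounded;
- $x+y$, $cx$ and $x^\top y/n$, for vectors $x,y$ and a scalar $c$;
- $C^2$ functions of scalars.

This subclass of Tensor Programs includes tanh and GELU perceptrons and residual networks. It also includes Transformers with $1/n$ attention scaling and layer normalization without trainable gains. The *backward vector* of $x$ is $n\,\partial f/\partial x$.

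Let $\theta$ list the parameter vectors and the matrices $nW$. For an array $a$ shaped like $\theta$, let $\int a$ be the sum over parameter tensors of the mean entry of $a$. Put $\langle a,b\rangle=\int ab$, $\|a\|_p=(\int|a|^p)^{1/p}$ and $\|a\|=\|a\|_2$. Norms on $\mathbb R^n$ also use the mean. Gradients are taken in this inner product. A single learning rate then gives the maximal update parametrization $\mu$P (Yang & Hu, 2021), for both SGD and Adam.

**Definition 3.1** (Regular Model). A sequence of pre-trained parameters $\theta_0$, indexed by $n$, is *regular* if its matrices have bounded operator norms and, for each finite $p$, its parameter, hidden and backward vectors have bounded $p$-norms.

**Remark 3.2.** The Master Theorem (Yang & Hu, 2021, Theorem 7.4) says that coordinate averages of pseudo-Lipschitz functions of the vectors of a Tensor Program converge almost surely. It gives regularity after a bounded number of $\mu$P pre-training steps from a Gaussian initialization, which is the setting of Malladi et al. We use nothing else about pre-training.

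The task has $N$ examples $\xi_i$. Their losses $\ell_i$ have second derivatives bounded above and below by positive constants, as for the square loss.

**Definition 3.3** (Natural and Nondegenerate Tasks). The output derivatives are $r_i(\theta)=\ell_i'(f(\xi_i;\theta))$, and $\chi=\max_i|r_i(\theta_0)|$. Following Malladi et al., the task is *natural* if $\chi\to0$ as $n\to\infty$. It is *nondegenerate* if the least eigenvalue of the NTK matrix $(\langle\nabla f(\xi_i;\theta_0),\nabla f(\xi_j;\theta_0)\rangle)_{ij}$ is bounded away from zero.

Each epoch splits the examples into $E$ batches of equal size, in an arbitrary way and order. Let $g_t$ be the mean loss gradient of batch $t$ at $\theta_{t-1}$. SGD subtracts $\eta g_t$, and SignGD subtracts $\eta\operatorname{sign}(g_t)$. Adam starts from $m_0=0$ and computes, coordinate-wise,

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_t&=\frac{1-\beta_2}{1-\beta_2^t}\sum_{s=1}^t\beta_2^{t-s}g_s^2,\\
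h_t&=\frac{\eta}{(1-\beta_1^t)(\sqrt{v_t}+\epsilon)}, & \theta_t&=\theta_{t-1}-h_tm_t.
\end{aligned}\tag{2}
$$

For SignGD and Adam we take $\eta,\epsilon=\Theta(\chi)$, the counterpart of items g) and h) in Assumption C.2 of Malladi et al. The numbers $N$ and $\beta_1$ are fixed, while $\beta_2\in[\beta_1,1)$ may depend on $n$.

### 3.2 Kernel Behavior

**Definition 3.4** (Kernel Behavior over a Horizon). A run has *$\omega$-kernel behavior for $T$ steps* if the following hold for all inputs $\xi$ and all $s,t\le T$.

1. *Linearization:* $|f(\xi;\theta_t)-f(\xi;\theta_s)-\langle\nabla f(\xi;\theta_0),\theta_t-\theta_s\rangle|\le\omega\|\theta_t-\theta_s\|$.
2. *Fixed Features:* $\|\nabla f(\xi;\theta_t)-\nabla f(\xi;\theta_0)\|\le\omega$.

It exhibits *kernel behavior* for $T=T(n)$ steps if this holds with $\omega\to0$.

For bounded $T$, the updates have size $O(\chi)$. The linearization error is then $o(\chi)$, as Malladi et al. require.

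## 4 Kernel Behavior Past the First Steps

We begin with what can be proved from properties of the pre-trained model alone.

**Theorem 4.1** (Informal version of Proposition B.1 and Theorem B.2). *Let the model be regular and the task natural.*

1. *SignGD, and Adam with fixed $\beta_2$, exhibit kernel behavior for $o(1/\chi)$ steps. For each $c>0$, SGD with a small constant learning rate does so for $\chi^{-1+c}$ steps.*
2. *If the task is nondegenerate, there is a constant $c_0>0$ with the following property. SGD with $\eta\le c_0$, and Adam with $\eta/\epsilon\le c_0$ and $1-\beta_2\le c_0$, fit the training set and exhibit kernel behavior for all time.*

*Proof sketch.* A moment bound on the backward vectors at $\theta_0$ gives the features a modulus of continuity at $\theta_0$ that does not depend on the width. It therefore suffices to bound $\|\theta_t-\theta_0\|$. In part 2, Adam averaged over a window is a preconditioned gradient step. The loss decays geometrically, and the whole path has length $O(\chi)$. ∎

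The second part needs $\eta/\epsilon$ to be small. For a large ratio, zero residual can be unstable: as $v_t$ decays, the step sizes $h_t$ grow until the loss rises again.

## 5 Theory: Adam Fine-Tuning Has a Sharp Kernel Horizon

We now allow any constant ratio $\eta/\epsilon$. To see cancellation between steps, we need smoothness at the later iterates as well as at $\theta_0$.

**Definition 5.1** (Delocalized Run). A run is *delocalized* if, while $\|\theta_t-\theta_0\|\le1$, the parameter, hidden and backward vectors on the training inputs have entries bounded by $n^{o(1)}$.

**Theorem 5.2** (Informal version of Theorem C.1). *Let the model be regular, the task nondegenerate, and the Adam run delocalized. If $\chi\Gamma_T\le n^{-c}$ for some $c>0$, the run has $\omega$-kernel behavior for $T$ steps, with*

$$\omega=n^{o(1)}\,\chi\left(\sqrt T+T\sqrt{1-\beta_2}\right).$$

*In particular, if $\chi=n^{-d}$ and $1-\beta_2=n^{-b}$, kernel behavior lasts for $n^{\min\{2d,\,d+b/2\}-c}$ steps, for every $c>0$.*

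*Proof sketch.* An energy argument shows that $v_t$ stays of order $\chi^2$. Hence the residual can spike only to height $\chi/\sqrt{1-\beta_2}$. It also follows that $\log h_t$ has bounded total variation over each memory window of $1/(1-\beta_2)$ steps after the first.

Up to second-order terms, each parameter update is the change of the outputs, lifted through a right inverse $Q_t$ of the Jacobian. If $Q_t$ were constant, oscillations of the outputs would cancel exactly. Summation by parts charges only the changes in $Q_t$, weighted by the residual. This costs $\chi/\sqrt{1-\beta_2}$ per window, which is the second term of (1). The first window and the curvature of the network account for the first term. ∎

**Remark 5.3.** Delocalization is a stronger form of the stability that Malladi et al. assume during training. Appendix C.3 removes this assumption in three cases:

- the matrices have absolute row and column sums $n^{o(1)}$, which covers all one-hidden-layer networks;
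- the network is fixed, and the constants may depend on it;
- the architecture is arbitrary and $\chi\Gamma_T\le n^{-1/2-c}$.

**Theorem 5.4** (Informal version of Theorem D.1). *Fix $\beta_1$. For all widths, all $\beta_2\in[\beta_1,1)$ and all small $\chi$, there is a delocalized Adam run on a regular one-hidden-layer tanh network, with a nondegenerate square-loss task, whose features move by at least $c\min\{1,\chi\Gamma_T\}$ within $T$ steps. This holds for all $T\ge t_*$, where $c>0$ and $t_*$ depend only on $\beta_1$.*

*Proof sketch.* With two informative examples, one order of the epochs shrinks the residual and another expands it. Alternating these orders produces one spike every few memory windows. The preconditioner is different on the way up a spike and on the way down. The outputs therefore return while the parameters do not, and the leftover displacement always points the same way. ∎

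The worst-case horizon is thus

$$\min\left\{\frac1{\chi^2},\ \frac1{\chi\sqrt{1-\beta_2}}\right\}.$$

For fixed $\beta_2$, the horizon $1/\chi$ of Theorem 4.1 is optimal. This includes $\beta_1=\beta_2=0$, where Adam is a smoothed SignGD. A longer second-moment memory lengthens the horizon, until it reaches $\chi^{-2}$ at $1-\beta_2\approx\chi^2$.

## 6 Conclusion

Kernel behavior in fine-tuning does not depend on reducing Adam to SignGD, and it is not confined to the first steps. Its worst-case duration is set by $\chi$ and $\beta_2$ through (1).

The results have limits. For deep networks with Gaussian hidden matrices, we have not proved delocalization over the full horizon, so Theorem 5.2 is conditional there. Theorem 4.1 is not. We treat $\mu$P, scalar outputs and strongly convex losses, and we exclude coordinate-wise products of two vectors, while Malladi et al. state their bounded-time theorem more broadly. The constants grow polynomially with $N$ and $\eta/\epsilon$. The lower bound uses a hand-built starting point and a designed order of examples. Whether random shuffling gives a longer horizon remains open.

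## A Kernel Behavior and the Architecture

### A.1 Preliminaries

All formal results are non-asymptotic. One number $\kappa\ge2$ bounds the constants of the problem.

**Notation.** Write $J_i(\theta)=\nabla f(\xi_i;\theta)$. Let $J_t$ be the map $a\mapsto(\langle J_i(\theta_t),a\rangle)_{i\le N}$, with adjoint $J_t^*c=\sum_ic_iJ_i(\theta_t)$. At $\theta_t$, let $r_t\in\mathbb R^N$ be the output derivatives, and let $z_t\in\mathbb R^N$ be the outputs minus the minimizers of the $\ell_i$. Let $L_t$ be the mean of $\ell_i-\min\ell_i$, and let $G_t=J_t^*r_t/N$ be its gradient. Put $\Delta_t=\theta_t-\theta_{t-1}$. On $\mathbb R^N$, $|\cdot|$ is the Euclidean norm. On parameter arrays it is the coordinate-wise absolute value.

**Big-O notation.** In the proofs of Theorems B.2 and C.1, $X\lesssim Y$ and $X=O(Y)$ denote a bound by $\kappa^CY$ with an absolute constant $C$.

**Assumption A.1.** For some $\alpha\in[1/2,1]$:

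a) $N$ and the number of parameter tensors are at most $\kappa$. Also $1/\kappa\le\ell_i''\le\kappa$ and $\max_i|r_i(\theta_0)|\le\chi\le1$.

b) For each input, $\|\nabla f(\xi;\theta_0)\|_4\le\kappa$. If $\|\theta-\theta_0\|\le1$, then $\|\nabla f(\xi;\theta)\|\le\kappa$ and $\|\nabla f(\xi;\theta)-\nabla f(\xi;\theta_0)\|\le\kappa\|\theta-\theta_0\|^\alpha$.

c) For SignGD and Adam, $\eta\le\kappa\chi$. For Adam, $\chi/\kappa\le\epsilon\le\kappa\chi$ and $\beta_1\le\min\{\beta_2,1-1/\kappa\}$.

d) $\|J_0^*c\|\ge|c|/\kappa$ for all $c\in\mathbb R^N$.

By a), the quantities $L_t$, $|r_t|^2$ and $|z_t|^2$ agree up to powers of $\kappa$. Integrating b) along a segment shows that a run staying within distance $\rho\le1$ of $\theta_0$ has $\kappa\rho^\alpha$-kernel behavior.

**Adam's averages.** Put

$$\delta=1-\beta_2,\qquad\delta_t=\frac{\delta}{1-\beta_2^t},\qquad\mathbb E_t[x_s]=\delta_t\sum_{s=1}^t\beta_2^{t-s}x_s.$$

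This is an average over $s$ with weights that sum to one. We have $v_t=\mathbb E_t[g_s^2]=(1-\delta_t)v_{t-1}+\delta_tg_t^2$. Since $1/\delta_t=\sum_{k<t}\beta_2^k$, the sequence $\delta_t$ is nonincreasing and $t\delta_t$ is nondecreasing. Using also $\beta_2^t\le1/(1+t\delta)$,

$$\max\{\delta,1/t\}\le\delta_t\le\delta+1/t,\qquad\Gamma_t/2\le\sum_{s\le t}\sqrt{\delta_s}\le2\Gamma_t.\tag{3}$$

Jensen's inequality and $\beta_1\le\beta_2$ give $(m_t/(1-\beta_1^t))^2\le\sum_s\beta_2^{t-s}g_s^2=v_t/\delta_t$. Hence

$$\|\Delta_t\|_\infty\le\eta/\sqrt{\delta_t}.\tag{4}$$

### A.2 Continuity of the Features

We measure matrices in operator norm, as in Yang et al. (2023).

**Lemma A.2.** *Fix an input and $p\in(2,\infty]$. At $\bar\theta$, let $M$ bound the operator norms of the matrices and the norms of the parameter vectors. Let $B\ge1$ bound the $p$-norms of the parameter, hidden and backward vectors. There is a constant $C$, depending only on $M$ and the program, such that $\|\nabla f(\xi;\bar\theta)\|_p\le CB^2$ and the following holds. If $\rho=\|\theta-\bar\theta\|\le1$, then all these vectors and $\nabla f$ have norm at most $C$ at $\theta$, and they differ in norm from their values at $\bar\theta$ by at most $CB\rho^{1-2/p}$.*

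*Proof.* We have $\|W-\bar W\|_{\rm op}\le\|W-\bar W\|_F\le\rho$. Every operation is bounded and Lipschitz on norm-bounded sets, uniformly in $n$. By forward induction, every forward vector or scalar has norm at most $C$ and changes by at most $C\rho$.

In the backward pass, a vector node with backward vector $b$ contributes terms of the forms $W^\top b$, $Wb$, $b$, $cb$, $x^\top b/n$ and $\phi'(x)b$. A scalar node with derivative $b$ contributes $by$, or $b\,\partial_j\psi$ for a $C^2$ function $\psi$. All these terms are bounded on bounded sets, and all except $\phi'(x)b$ are Lipschitz there. For that term, write

$$\phi'(x)b-\phi'(\bar x)\bar b=\phi'(x)(b-\bar b)+\varphi\,\bar b,\qquad\varphi=\phi'(x)-\phi'(\bar x).$$

Hölder's inequality gives $\|\varphi\bar b\|\le\|\bar b\|_p\|\varphi\|^{1-2/p}\|\varphi\|_\infty^{2/p}\le CB\rho^{1-2/p}$. Backward induction proves the claim for the backward vectors.

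The gradient for a parameter vector is its backward vector. The gradient for $nW$ is a finite sum of outer products of a backward and a forward vector. The normalized $p$-norm of an outer product is the product of the two $p$-norms, so the claims about $\nabla f$ follow. ∎

For each $\alpha<1$, a regular model therefore satisfies Assumption A.1 b) with $\kappa$ independent of $n$. Since $\|x\|_\infty\le n^{1/p}\|x\|_p$ for every $p$, it also satisfies b) with $\alpha=1$ and $\kappa=n^{o(1)}$.

## B Proofs for Section 4

**Proposition B.1.** *Assume A.1 a)–c). Then $\|\theta_t-\theta_0\|$ is at most $\kappa^2\chi t$ for SignGD, and at most $\kappa^2\chi t/\sqrt\delta$ for Adam. For SGD with $\eta\le\kappa^{-3}$, it is at most $3\chi\sqrt t$ whenever $t\le\chi^{-2\alpha/(1+\alpha)}/9$.*

*Proof.* The first two claims follow by summing the updates, using (4) for Adam.

For SGD, put $a=\theta_{t-1}-\theta_0$ and $\rho=\|a\|\le1$. Consider one example, with current output derivative $r$ and error $z$. Then $rz\ge r^2/\kappa$. Also $\langle J_i(\theta_{t-1}),a\rangle=z+e$, where $|e|\le\kappa(\chi+2\rho^{1+\alpha})$. Therefore

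$$\|a-\eta rJ_i(\theta_{t-1})\|^2\le\rho^2-\eta r^2/\kappa+2\eta|re|\le\rho^2+(\chi+2\rho^{1+\alpha})^2.$$

By convexity, the same bound holds for a batch. Induction gives $\rho^2\le9\chi^2t$, because this keeps $\rho^{1+\alpha}\le\chi$ in the stated range. ∎

**Theorem B.2.** *There is an absolute constant $C$ such that, under Assumption A.1, Adam with $\chi,\eta/\epsilon,\delta\le\kappa^{-C}$ satisfies $\sum_{t\ge1}\|\Delta_t\|\le\kappa^C\chi$, and $L_t\to0$ geometrically. The same holds for SGD with $\chi,\eta\le\kappa^{-C}$.*

*Proof.* Write $\Delta_t=-\nu P_tm_t$. For Adam, $\nu=\eta/\epsilon$ and $P_t=h_t/\nu\in(0,\kappa]$. For SGD, $\nu=\eta$, $P_t=1$ and $\beta_1=0$. Put $X_t=\chi e^{-b\nu t}$, where $b\in(0,1]$ is chosen below. Hidden constants will not depend on $b$.

We prove by induction that $L_t\le\kappa X_t^2$ and $\|\theta_t-\theta_0\|\le1$. Suppose this holds before time $t$. Since we may take $b\nu\le1/(2\kappa)$, for $s\le t$ we have

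$$\|g_s\|,\|m_s\|\lesssim X_s,\qquad\|\sqrt{v_s}\|\lesssim\chi,\qquad\|\Delta_s\|\lesssim\nu X_s.$$

The path up to time $t$ has length $O(\chi/b)$. For small $\chi$ it lies in the unit ball, and it has $\omega$-kernel behavior with $\omega\lesssim\sqrt{\chi/b}$.

Fix integers $H$ and $t_*\ge2H$. If $t\le t_*$ and $\nu t_*$ is small, then $L_t\le\kappa\chi^2/2+O(\nu t_*\chi^2)\le\kappa X_t^2$.

If $t>t_*$, put $u=t-H$ and $\bar G=J_0^*r_u/N$. Sum the momentum recursion, and note that the window contains at most two incomplete epochs. In the norm $\|\cdot\|$,

$$\sum_{s=u+1}^tm_s=\sum_{s=u+1}^tg_s+\frac{\beta_1(m_u-m_t)}{1-\beta_1}=H\bar G+O\big(HX_u(H^{-1}+\omega+\nu H)\big).$$

We have $|\sqrt{v_s}-\sqrt{v_{s-1}}|\le\sqrt{\delta_s}(|g_s|+\sqrt{v_{s-1}})$ and $\beta_1^u\lesssim1/u\le\delta_u$. Thus $\|P_s-P_u\|\lesssim H\sqrt{\delta_u}$ in the window. Since $P$ is bounded, $\|P_s-P_u\|_4\lesssim H^{1/2}\delta_u^{1/4}$. Linearization, Hölder's inequality and $\|\bar G\|_4\lesssim|r_u|$ now give

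$$L_t\le L_u-\nu H\langle\bar G,P_u\bar G\rangle+O\Big(\nu HX_u^2\big(H^{-1}+\omega+\nu H+H^{1/2}\delta_u^{1/4}\big)\Big).$$

By Cauchy–Schwarz, $\|\bar G\|^4\le\langle\bar G,P_u\bar G\rangle\,\|\bar G\|_4^2\,\|1/P_u\|$. Here $\|1/P_u\|\lesssim1$, and $\|\bar G\|\gtrsim|r_u|$ by d). Hence $\langle\bar G,P_u\bar G\rangle\ge4bL_u$ for a fixed negative power $b$ of $\kappa$. This defines $b$.

Choose $H$, and then $t_*$, as large powers of $\kappa$. Then choose $C$ so that the error term is at most $b\nu H\kappa X_u^2$. We obtain $L_t\le(1-3b\nu H)\kappa X_u^2\le\kappa X_t^2$. ∎

## C The Upper Bound for Adam

Call $\bar\theta$ *tame* if, for every $i$, $\|J_i(\bar\theta)\|_\infty\le\kappa$ and

$$\|J_i(\theta)-J_i(\bar\theta)\|\le\kappa\|\theta-\bar\theta\|\quad\text{whenever }\|\theta-\bar\theta\|\le1.$$

By Lemma A.2 with $p=\infty$, the iterates of a delocalized run that lie in the unit ball around $\theta_0$ are tame with $\kappa=n^{o(1)}$. So the next theorem implies Theorem 5.2.

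**Theorem C.1.** *There is an absolute constant $C$ with the following property. Assume A.1 with $\alpha=1$, and run Adam with $\eta\ge\chi/\kappa$. Let $\chi\Gamma_T\le\kappa^{-2C}$. Suppose that each of $\theta_0,\dots,\theta_T$ lying within distance $\kappa^C\chi\Gamma_T$ of $\theta_0$ is tame. Then*

$$\|\theta_t-\theta_0\|\le\kappa^C\chi\Gamma_t\qquad\text{for all }t\le T.$$

*In particular, the run has $\kappa^{C+1}\chi\Gamma_T$-kernel behavior for $T$ steps.*

### C.1 Variation of the Step Sizes

The next lemma adapts the logarithmic telescoping used for AdaGrad and Adam (see Défossez et al., 2022).

**Lemma C.2.** *Let $\beta_2\ge1/2$. Put $D_s=\sqrt{v_s}+\epsilon$, $h_0=\eta/((1-\beta_1)\epsilon)$ and $\tau_s=\log(h_{s-1}/h_s)+2\delta_s$. In every coordinate:*

*(a) $h_s\le e^{\delta_s}h_{s-1}$, $\ |h_s-h_{s-1}|\le3\tau_sh_{s-1}$, and $\ \delta_sg_s^2/D_s^2\le2\tau_s$.*

*(b) For nonnegative nondecreasing weights $w_s$,*

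$$\sum_{s\le t}w_s\tau_s\le2\sum_{s\le t}w_s\delta_s+w_t\log(h_0/h_t).$$

*Proof.* Put $\sigma_s=\log(h_{s-1}/h_s)$. For $s\ge2$, we have $\delta_s\le2/3$ and $\sigma_s\ge\log(D_s/D_{s-1})$. Also $D_s^2\ge(1-\delta_s)D_{s-1}^2+\delta_sg_s^2$. Using $1-x\le-\log x$,

$$\frac{\delta_sg_s^2}{D_s^2}\le-\log\frac{(1-\delta_s)D_{s-1}^2}{D_s^2}\le2\delta_s+2\sigma_s.$$

The outer inequality also holds for $s=1$, since $\delta_1=1$ and $\sigma_1\ge0$. It gives $\sigma_s\ge-\delta_s\ge-1$, and hence $|\sigma_s|\le\tau_s$. Part (a) follows. Part (b) is summation by parts, using $\log(h_0/h_s)\ge0$. ∎

### C.2 Proof of Theorem C.1

**Step 1: Reduction.** It suffices to prove the following.

*Claim. If $\chi\Gamma_T\le1$ and $\theta_0,\dots,\theta_T$ are tame and within distance $\kappa^{-3}/2$ of $\theta_0$, then $\|\theta_T-\theta_0\|\le\kappa^{C'}\chi\Gamma_T$.*

Indeed, take $C=C'+4$. By (3) and (4), $\|\Delta_t\|\le\kappa^2\chi\Gamma_t$. If the bound of the claim holds up to time $t-1$, then $\theta_t$ is within $\kappa^C\chi\Gamma_t\le\kappa^{-3}/2$ of $\theta_0$. It is therefore tame, and the claim applies at time $t$.

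If $\delta$ exceeds a fixed negative power of $\kappa$, then (4) gives $\|\theta_T-\theta_0\|\lesssim\chi T\sqrt\delta$, which proves the claim. So we may assume that $\delta$ is below any such power. In particular, $\delta\le1/(4\kappa)$.

Under the hypotheses of the claim, $\|J_t^*c\|\ge|c|/(2\kappa)$ and $|r_t|\lesssim1$. Between any two iterates, the loss gradient of an example changes by $O(\|\theta_t-\theta_s\|)$. Moreover,

$$z_s-z_{s-1}=J_{s-1}\Delta_s+O(\|\Delta_s\|^2),\qquad L_s-L_{s-1}\le\langle G_{s-1},\Delta_s\rangle+O(\|\Delta_s\|^2).\tag{5}$$

**Step 2: The second moment stays of order $\chi^2$.** Put $V_t=\mathbb E_t[|r_{s-1}|^2]$. Let $A,R\ge1$ be the least numbers such that

$$V_t\le A^2\chi^2\quad\text{and}\quad\delta_t|r_t|^2\le R^2\chi^2\qquad(1\le t\le T).$$

Put $\Lambda=1+\log A$. We will show that $A,R\lesssim1$.

Tameness gives $|g_s|\le\kappa|r_{s-1}|$ in each coordinate, so $1/A\lesssim h_t\le h_0\lesssim1$. Fix $t\le T$, and let $\pi_s=\delta_t\beta_2^{t-s}$ be the weights of $\mathbb E_t$. Lemma C.2 with $w_s=\pi_s/\delta_s$ gives, coordinate-wise,

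$$\mathbb E_t[\tau_s/\delta_s]\lesssim\Lambda,\qquad\mathbb E_t[g_s^2/D_s^2]\lesssim\Lambda.\tag{6}$$

Let $q=1-1/\kappa$ and $Y_s=h_s\sum_{j\le s}q^{s-j}|g_j|$, so that $|\Delta_s|\le Y_s$. Lemma C.2(a) and (3) give $h_s\le(1+k)e^{\delta k}h_{s-k}$ for $0\le k<s$. Thus

$$Y_s\lesssim\chi\sum_{0\le k<s}(1+k)q^ke^{\delta k}\,\frac{|g_{s-k}|}{D_{s-k}}.$$

Delaying a sequence by $k$ steps multiplies its root mean square under $\mathbb E_t$ by at most $\beta_2^{-k/2}\le e^{\delta k}$. Also $q^ke^{2\delta k}\le e^{-k/(2\kappa)}$ and $|g_j|/D_j\le\delta_j^{-1/2}$. Minkowski's inequality and (6) therefore give, coordinate-wise,

$$\mathbb E_t[Y_s^2]\lesssim\Lambda\chi^2,\qquad Y_s\lesssim\chi/\sqrt{\delta_s}.\tag{7}$$

We handle momentum and mini-batches with a telescoping corrector, a standard device in stochastic approximation (Benveniste et al., 1990). Let $\bar g_s$ be the mean of the gradients in the epoch before the one containing $s$, with $\bar g_s=0$ in the first epoch. Put $Z_s=\sum_{j\le s}(m_j-\bar g_j)$.

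The coefficient of $g_j$ in $Z_s$ lies in $[-1,1]$, and it equals $-\beta_1^{s-j+1}$ when $s-j\ge2E$. Since $q^{2E}\ge1/16$, we get $h_s|Z_s|\le16Y_s$. Each epoch contains every example once, so $e_s=\bar g_s-G_{s-1}$ satisfies

$$\|e_s\|\lesssim\chi+\sum_{k=1}^{2E}\|\Delta_{s-k}\|.$$

Here $\Delta_j=0$ for $j\le0$, and the term $\chi$ covers the first epoch. By (7), $\mathbb E_t\|e_s\|^2\lesssim\Lambda\chi^2$.

Insert $m_s=G_{s-1}+e_s+Z_s-Z_{s-1}$ into (5). Young's inequality yields

$$L_s-L_{s-1}+\tfrac12\langle G_{s-1},h_sG_{s-1}\rangle\le O(\|e_s\|^2+\|Y_s\|^2)-\langle h_sG_{s-1},Z_s-Z_{s-1}\rangle.\tag{8}$$

Apply $\mathbb E_t$ to (8). Since $\pi_s-\pi_{s-1}=\delta\pi_s$, the terms on the left satisfy

$$\mathbb E_t[L_s-L_{s-1}]\ge\delta_tL_t-L_0-\delta\,\mathbb E_t[L_{s-1}],\qquad\mathbb E_t\langle G_{s-1},h_sG_{s-1}\rangle\gtrsim V_t/A.$$

By summation by parts, the average of the last inner product in (8) equals

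$$
\begin{aligned}
&\delta_t\langle G_{t-1},h_tZ_t\rangle+\sum_{s<t}\pi_s\langle G_{s-1}-G_s,h_sZ_s\rangle\\
&\quad-\delta\sum_{s<t}\pi_{s+1}\langle G_s,h_sZ_s\rangle+\sum_{s<t}\pi_{s+1}\langle G_s,(h_s-h_{s+1})Z_s\rangle.
\end{aligned}
$$

In each coordinate, $(|G_{s-1}|+|G_s|)\,h_s|Z_s|\lesssim R\chi^2/\delta_s$. This makes the first and third terms $O(R\chi^2)$, because $\delta\le\delta_s$. The second term is $O(\mathbb E_t\|Y_s\|^2)=O(\Lambda\chi^2)$. By Lemma C.2(a) and (6), the fourth is

$$O\Big(R\chi^2\int\mathbb E_t[\tau_s/\delta_s]\Big)=O(R\Lambda\chi^2).$$

Altogether, $\delta_t|r_t|^2+V_t/A\lesssim\chi^2(R\Lambda+\delta A^2)$. Maximizing each term over $t$ gives $R^2+A\lesssim R\Lambda+\delta A^2$. Use Young's inequality twice, together with $\Lambda^2\le16\sqrt A$. For a fixed power $C_1\ge\kappa$ of $\kappa$, this gives

$$R^2+A\le C_1(1+\delta A^2).\tag{9}$$

The same argument applies with any $t\le T$ in place of $T$. Call the resulting numbers $A_t,R_t$. Then $A_1\le\sqrt N\le2C_1$. From $V_{t+1}\le V_t+\delta_t|r_t|^2$ we get $A_{t+1}\le A_t+R_t\le A_t+R_t^2$. We may assume $\delta\le1/(4C_1^2)$. If $A_t\le2C_1$, then (9) gives $R_t^2+A_t\le2C_1$, and so $A_{t+1}\le2C_1$. By induction, $A,R\lesssim1$.

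Finally, $|r_{s-1}|^2=V_s/\delta_s-\beta_2V_{s-1}/\delta_{s-1}$, with no second term when $s=1$. Summing gives $\sum_{t<T}|r_t|^2=V_T/\delta_T+\delta\sum_{s<T}V_s/\delta_s$. We have proved

$$1\lesssim h_t\lesssim1,\qquad|r_t|\lesssim\chi/\sqrt{\delta_t},\qquad\sum_{t<T}|r_t|^2\lesssim\chi^2T.\tag{10}$$

**Step 3: Cancellation.** Put $d_t=\sum_{j=1}^tq^{t-j}|r_{j-1}|$. Then

$$\|\Delta_t\|_\infty\lesssim d_t,\qquad\|J_i(\theta_t)-J_i(\theta_{t-1})\|\lesssim d_t,\qquad\sum_{t\le T}d_t^2\lesssim\chi^2T.\tag{11}$$

The momentum $m_t$ is a linear combination of features at past iterates. Replace each feature by its value at $\theta_{t-1}$. This gives $m_t=J_{t-1}^*c_t+e_t'$, with $c_t\in\mathbb R^N$ and

$$\sum_{t\le T}\|e_t'\|\lesssim\sum_{j\le k<t\le T}q^{t-j}|r_{j-1}|\,d_k\le\kappa\sum_{k\le T}d_k^2.$$

Regard $h_t$ as a diagonal operator, and define

$$K_t=J_{t-1}h_tJ_{t-1}^*,\qquad Q_t=h_tJ_{t-1}^*K_t^{-1}.$$

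By (10), $\|K_t^{-1}\|_{\rm op}\lesssim1$, so $\|Q_tc\|_\infty\lesssim|c|$. The map $Q_tJ_{t-1}$ fixes $h_tJ_{t-1}^*c_t$. Together with (5), this gives

$$\Delta_t=Q_t(z_t-z_{t-1})+O(\|e_t'\|+d_t^2).$$

Summing by parts,

$$\theta_T-\theta_0=Q_Tz_T-Q_1z_0-\sum_{t=1}^{T-1}(Q_{t+1}-Q_t)z_t+O(\chi^2T).\tag{12}$$

The two boundary terms are $O(\chi\sqrt T)$, by (3) and (10). For the sum, write

$$Q_{t+1}-Q_t=(h_{t+1}-h_t)J_t^*K_{t+1}^{-1}+h_t(J_t-J_{t-1})^*K_{t+1}^{-1}+h_tJ_{t-1}^*(K_{t+1}^{-1}-K_t^{-1}),$$

and apply each term to $z_t$.

- The first is $O(\tau_{t+1}|z_t|)$ in each coordinate.
- The second has norm $O(d_t|z_t|)$.
- The third has norm $O\big((d_t+\int\tau_{t+1})|z_t|\big)$, since $\|K_{t+1}-K_t\|_{\rm op}\lesssim d_t+\int\tau_{t+1}$.

Cauchy–Schwarz, (10) and (11) give $\sum_{t<T}d_t|z_t|\lesssim\chi^2T$. Lemma C.2(b) with $w_s=\delta_s^{-1/2}$ gives, in each coordinate,

$$\sum_{t=1}^{T-1}\tau_{t+1}|z_t|\lesssim\chi\sum_{s\le T}\frac{\tau_s}{\sqrt{\delta_s}}\lesssim\chi\Big(\sum_{s\le T}\sqrt{\delta_s}+\delta_T^{-1/2}\Big)\lesssim\chi\Gamma_T.$$

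Since $\chi^2T\le(\chi\Gamma_T)^2\le\chi\Gamma_T$, equation (12) proves the claim. ∎

### C.3 When Delocalization Is Automatic

**Corollary C.3.** *Suppose that every point of the box $\|\theta-\theta_0\|_\infty\le1/\kappa$ is tame, and that $\|J_i(\theta)-J_i(\theta')\|_\infty\le\kappa\|\theta-\theta'\|_\infty$ on this box. Then Theorem C.1 holds without its hypothesis on the iterates.*

*Proof.* If the iterates lie in the box, the middle bound of (11) holds in $\|\cdot\|_\infty$. All later estimates of Step 3 then hold in that norm, so the claim bounds $\|\theta_T-\theta_0\|_\infty$. By (4), the induction of Step 1 can be run in $\|\cdot\|_\infty$. After increasing $C$, it keeps the iterates in the box and within distance $\kappa^{-3}/2$ of $\theta_0$. ∎

Let $M'\ge2$ bound the entries of the parameter vectors at $\theta_0$, as well as the absolute row and column sums of the matrices. On the box, these quantities change by at most $1/\kappa$. Repeat the proof of Lemma A.2 with maximum norms for vectors, and with these sums in place of operator norms. By the original lemma, the scalars stay in a fixed compact set, so each operation costs a factor polynomial in $M'$. Thus Corollary C.3 applies with $\kappa$ polynomial in $M'$. This gives the first two cases of Remark 5.3.

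For the third case, use Lemma A.2 with $p=\infty$ and the inequality $\|x\|_\infty\le\sqrt n\,\|x\|$. Within distance $n^{-1/2}$ of a regular $\theta_0$, all vectors have entries at most $n^{o(1)}$. Every such point is therefore tame with $\kappa=n^{o(1)}$.

## D The Lower Bound for Adam

**Theorem D.1.** *For each $\beta_1\in[0,1)$ there are positive constants $\kappa,c,t_*$ with the following property. Let $n\ge1$, $\beta_2\in[\beta_1,1)$ and $\chi\in(0,c]$. There is an Adam run on a one-hidden-layer tanh network of width $n$, with square loss and batch size one, such that:*

1. *Assumption A.1 holds with $\alpha=1$ and $\eta\ge\chi/\kappa$, and every iterate within distance one of $\theta_0$ is tame.*
2. *For all $T\ge t_*$,*

$$\max_{t\le T}\,\max_\xi\|\nabla f(\xi;\theta_t)-\nabla f(\xi;\theta_0)\|\ge c\min\{1,\chi\Gamma_T\}.$$

*Proof.* Fix a small $\iota>0$, depending only on $\beta_1$. In this proof, constants in $O(\cdot)$ depend on $\beta_1$ but not on $\iota$. Constants $c_\iota,C_\iota$ may depend on both. Choose $k\ge1$ with $\beta_1^k\le\iota$, and put $\epsilon=\chi/\iota^2$ and $\eta=102\epsilon$.

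**The task.** All neurons start equal, and so they stay equal. The network is then $f(\xi)=w\tanh(u\cdot\xi)$ with $u\in\mathbb R^{3+2k}$, and $\|\cdot\|$ is the Euclidean norm on $(w,u)$. The training inputs are $\xi_1=s_1(e_1+2e_2)$, $\xi_2=s_2e_3$, and the *fillers* $e_4,\dots,e_{3+2k}$. The test inputs are $e_1,e_2,e_3$.

Put $\gamma=\sqrt{100.75}$ and $\lambda=\gamma/\sqrt{102}<1$. Start with $w=1$, with $u_j=0$ for $j\notin\{1,3\}$, and with

$$\tanh(u\cdot\xi_1)=\sqrt\lambda,\qquad\tanh(u\cdot\xi_2)=\sqrt{\lambda/102}.$$

Choose $s_1,s_2>0$ so that the features of the two examples have squared norms $1$ and $1/102$. Their kernel matrix $K$ then satisfies

$$102K=\begin{pmatrix}102&\gamma\\ \gamma&1\end{pmatrix},\qquad\det(102K)=\tfrac54.$$

Choose labels so that example 1 has residual $\chi$ and all other examples have residual zero. The fillers keep zero residual and zero loss gradient forever, so only $(w,u_1,u_2,u_3)$ moves. Their features at $\theta_0$ are orthonormal and orthogonal to those of examples 1 and 2. Together with Lemma A.2, this proves part 1.

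**Two orders.** A *visit* to $i\in\{1,2\}$ is a step on example $i$, followed by steps on its own $k$ fillers. An epoch consists of two visits. Block $\mathsf S$ is one epoch, with visits $1,2$. Block $\mathsf U$ is two epochs, with visits $2,1,1,2$. The run starts with $\mathsf U$, so its first $k+1$ gradients vanish.

We follow the run until $\|\theta_t-\theta_0\|$ first exceeds $\iota$. After that, the order is arbitrary. Assume for now that $\sqrt{v_t}\le\iota\epsilon$. Then $h_t=102(1+O(\iota))$ for $t>k$. A visit to $i$ maps the two residuals $r$ and the momentum $m$ to

$$r'=r-102\,r_iK_{\cdot i}+O(\iota|r|+\|m\|),\qquad\|m'\|=O(\iota)(|r|+\|m\|).$$

Without the error terms, the blocks act as follows:

$$
\begin{aligned}
\mathsf S:\quad&(x,0)\to(-101x,-\gamma x)\to(-x/4,0),\\
\mathsf U:\quad&(x,0)\to(x,0)\to(-101x,-\gamma x)\to(101^2x,100\gamma x)\to(126x,0).
\end{aligned}
$$

Let $x$ be the residual of example 1 at a block boundary. Every block ends with a visit to example 2, which cancels the second residual up to the error terms. By induction, the second residual and $\|m\|$ are $O(\iota|x|)$ at every boundary. So all coefficients displayed above are correct up to $O(\iota)$, and all gradients within a block are $O(|x|)$.

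**The schedule.** At block boundaries, put $a_t=\sqrt{\delta_t}\,|x_t|$, with $\delta_0=1$. For $j=0,1,\dots$, alternate two phases.

- *Growth phase $j$.* Apply $\mathsf U$ once, and repeat it until $a_t\ge\chi$. Call the final time $t_j$.
- *Quiet phase $j$.* Apply $\mathsf S$ exactly $p_j=2\lceil1/(\iota\delta_{t_j})\rceil$ times.

Since $t\delta_t$ is nondecreasing, $\delta_t$ shrinks by at most a factor of two over any block except the first. So $\mathsf S$ multiplies $a_t$ by a number in $[1/6,1/3]$, and each later $\mathsf U$ multiplies it by a number in $[6,127]$. It follows that $a_{t_j}\in[\chi,127\chi]$, and that growth phase $j+1$ has at most $p_j$ blocks. Also $x_{t_j}>0$, because each $p_j$ is even. In particular,

$$t_0\le C_\iota,\qquad t_{j+1}-t_j\le C_\iota/\delta_{t_j}\le C_\iota t_j.\tag{13}$$

**The second moment.** Put $\tilde V_t=\mathbb E_t\|g_s\|^2$, which bounds every coordinate of $v_t$. The values $a_t$ grow or decay geometrically within each phase. So the sum of $\delta_s\|g_s\|^2$ over a phase is $O(\chi^2)$, and $\tilde V$ increases by at most this amount during the phase.

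Let $t$ be the end of quiet phase $j$. The steps up to $t_j$ have total weight at most $1/(1+(t-t_j)\delta_{t_j})\le\iota$ in $\mathbb E_t$. They contribute at most $\iota\tilde V_{t_j}$. Step $s$ has weight at most $1/(t-s+1)$, so the quiet phase contributes

$$O\Big(x_{t_j}^2\sum_{l=1}^{p_j}\frac{9^{-l}}{p_j-l+1}\Big)=O(x_{t_j}^2/p_j)=O(\iota\chi^2).$$

By induction, $\tilde V_t=O(\chi^2)$ at all times, and $\tilde V_t=O(\iota\chi^2)$ at the end of each quiet phase. Since $v_t$ depends only on the iterates before $\theta_t$, the same induction justifies our assumption $\sqrt{v_t}\le\iota\epsilon=\chi/\iota$.

**The drift.** The gradient in $(u_1,u_2)$ has the form $(y_t,2y_t)$. It vanishes unless step $t$ uses example 1. In that case $y_t$ is $\varkappa+O(\iota)$ times the residual, where $\varkappa=s_1(1-\lambda)>0$. Let $\bar y_t$ be the momentum of $y$, and let $S_t=(\mathbb E_t[y_s^2])^{1/2}=O(\chi)$. By (2), the quantity $\zeta=u_2-2u_1$ satisfies

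$$\zeta_t-\zeta_{t-1}=\frac{2\eta\,\bar y_tS_t}{(1-\beta_1^t)(\epsilon+S_t)(\epsilon+2S_t)}=\frac{204}{\epsilon}(1+O(\iota))\,\bar y_tS_t.\tag{14}$$

Fix $j\ge1$, and call growth phase $j$ together with quiet phase $j$ a *burst*. Let $X>0$ be the value of $x$ before the last $\mathsf U$ of the burst. Then $X\sqrt{\delta_{t_j}}\ge\chi/127$, and $\sum|y_t|=O(X)$ over the burst.

The burst begins after step $4(k+1)/\iota$, so $\delta_t$ changes by a factor $1+O(\iota)$ per block. After a step $t$ on example 1, we therefore have $S_{t+l}=\beta_2^{l/2}(1+O(\iota))S_t$ for $0\le l\le k$. The momenta left over between visits sum to $O(\iota X)$. Hence, summing over the burst,

$$\sum_t\bar y_tS_t=\vartheta\sum_ty_tS_t+O(\iota X\chi),\qquad\vartheta=(1-\beta_1)\sum_{l=0}^k\big(\beta_1\sqrt{\beta_2}\big)^l\ge1-\beta_1.\tag{15}$$

Write $y_t=\varkappa X\hat y_t$ and $S_t=\varkappa X\sqrt{\delta_{t_j}}\,\hat S_t$. In the last $\mathsf U$, the nonzero values of $\hat y$ are $1$ and $-101$, up to $O(\iota)$. With each earlier $\mathsf U$ they shrink by a factor of at least $125$. For small $\iota$, the growth phase thus satisfies

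$$\sum_t|\hat y_t|\le103,\qquad\hat S_t^2\le O(\iota)+(1+O(\iota))\frac{1+101^2}{1-124^{-2}}\le102^2.$$

It contributes at least $-103\cdot102$ to $\sum\hat y_t\hat S_t$.

In the quiet phase, the first nonzero $\hat y$ is $126+O(\iota)$, and each later one is $-1/4+O(\iota)$ times its predecessor. Since $S_t^2\ge\delta_ty_t^2$, the first term $\hat y\hat S$ is at least $125^2$. For consecutive steps $t<t'$ on example 1,

$$S_{t'}^2\le S_t^2+\delta_{t'}y_{t'}^2\le\left(\tfrac{17}{16}+O(\iota)\right)S_t^2.$$

So the terms alternate in sign, and their sizes have successive ratios at most $\frac14\sqrt{17/16}+O(\iota)\le0.26$. Over the whole burst,

$$\sum_t\hat y_t\hat S_t\ge0.74\cdot125^2-103\cdot102>1000.$$

For small $\iota$, this outweighs the errors in (14) and (15). Burst $j$ therefore increases $\zeta$ by at least $c_\iota\chi/\sqrt{\delta_{t_j}}$.

**Adding up the bursts.** Let $t_*$ be the upper bound on $t_2$ given by (13). Suppose that $T\ge t_*$ and that the run stays in the $\iota$-ball up to time $T$. Let $t_{l+1}$ be the last of the times $t_j$ not exceeding $T$. Then bursts $1,\dots,l$ are complete. By (13), $t_1\le C_\iota$, $T\le C_\iota t_{l+1}$, and

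$$\sum_{t_j<s\le t_{j+1}}\sqrt{\delta_s}\le C_\iota/\sqrt{\delta_{t_j}}.$$

With (3), these bursts increase $\zeta$ by at least $c_\iota\chi\Gamma_T$ in total. So, whether or not the run leaves the $\iota$-ball, some $t\le T$ satisfies

$$\|\theta_t-\theta_0\|\ge\min\{\iota,c_\iota\chi\Gamma_T\}.$$

We may take this iterate in the unit ball, because the first iterate outside the $\iota$-ball is at distance $O(\iota+\chi)$ from $\theta_0$.

Finally, the features at the test inputs contain $\tanh u_1$, $\tanh u_2$, $\tanh u_3$ and $w\tanh'(u_1)$. On the unit ball, a Lipschitz map recovers $(w,u_1,u_2,u_3)$ from these four numbers. The features therefore move by at least a constant times $\|\theta_t-\theta_0\|$, which proves part 2. ∎
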